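# Causal discovery from many small experiments in different contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal relations can be inferred by combining independencies from experiments in which one system is exposed to different hidden confounders. This inference assumes that each experiment is large. We ask how small the experiments may be if there are many of them. For Gaussian experiments the answer does not depend on the number of variables. Two samples per experiment identify every minimal conditional independence that holds in a positive fraction of the experiments, together with the other premises of the inference rules of Claassen and Heskes. One sample does not. Eight samples identify all ancestral information that unlimited samples would give, and three do not. Yet recovering the independence models themselves can take as many samples as there are variables. Confounding and parameters may vary between experiments in an arbitrary, dependent way. We give an explicit algorithm for two samples, and show that the number of experiments it needs is optimal up to a logarithmic factor in the exponent.

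## 1 Introduction

Data on a causal system often come in many small groups: a few patients per clinic, or a few replicates per laboratory. Each group has its own hidden influences. An independence that reveals the system may therefore hold in only some groups, and no group is large enough to tell whether it is one of them.

Claassen and Heskes [1] showed how to exploit such differences. Their MCI-algorithm takes a minimal conditional independence from one experiment and the absence of a causal relation from another, and concludes that a causal relation is present. Its input is the independence model of each experiment. Later methods that combine test results [3, 4] also need tests within each data set. Pooling the data with a context variable [5] avoids this, but conditioning on that variable reveals only the independencies common to all experiments.

The closest results for small groups rest on other assumptions. Guo et al. [6] identify a whole causal DAG from two samples per environment, provided there are no hidden confounders and the mechanisms are drawn independently. Karlsson and Krijthe [7] use that independence to detect confounding. Schur et al. [8] estimate effects from many small experiments that act as instruments. Mixture methods bound the number of distinct experiments [9, 10]; in general, $K$ components need $2K-1$ samples per group [9]. In this article we assume Gaussian experiments and none of these restrictions. We show that a constant number of samples per experiment already matches the large sample limit.

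Sections 2 and 3 give the terminology and the model. Section 4 treats two samples, and section 5 shows that eight give everything. Section 6 presents an algorithm, and section 7 bounds the number of experiments. All proofs are in the appendix.

## 2 Preliminaries on ancestral graphs

Let $\mathbf V$ be a set of $n$ observed variables. A *statement* has the form $X\perp Y\mid\mathbf Z$. A *model* $I$ is the set of statements on $\mathbf V$ that are $d$-separations in some DAG, which may have hidden nodes. We write $X\Rightarrow Y$ for a directed path. A strict partial order $\prec$ on $\mathbf V$ *fits* $I$ if the DAG can be chosen so that $X\Rightarrow Y$ iff $X\prec Y$. The set $\mathrm{An}(\mathbf T)$ consists of $\mathbf T$ and its predecessors, and $\mathbf T$ is *ancestral* if $\mathrm{An}(\mathbf T)=\mathbf T$.

The graph $\mathcal M(I,\prec)$ joins two nodes when no statement in $I$ separates them. The edge is $X\to Y$ if $X\prec Y$, and $X\leftrightarrow Y$ if they are incomparable. We use the following known facts about maximal ancestral graphs (MAGs) without undirected edges.

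- **(F1)** If $\prec$ fits $I$, then $\mathcal M(I,\prec)$ is a MAG with $m$-separations $I$ and ancestor relation $\prec$. Conversely, the ancestor relation of a MAG fits its $m$-separations [11].
- **(F2)** An ancestral graph is maximal iff no nonadjacent $X,Y$ are joined by an *inducing path*, one whose inner nodes are all colliders in $\mathrm{An}(X,Y)$. In a MAG, nonadjacent $X,Y$ are separated by $\mathrm{An}(X,Y)\setminus\{X,Y\}$ [11]. Any model containing these pairwise statements contains all separations of the MAG [12].
- **(F3)** Two MAGs with the same adjacencies and nested models have the same model. Indeed, equivalence is decided by the adjacencies and by the collider status on unshielded triples and common discriminating paths. That status can be read from any one separating set [13, 14].
- **(F4)** Almost every distribution in the Gaussian model of a DAG or MAG is faithful to it [11, 15].

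**Definition 1.** Suppose $X\perp Y\mid\mathbf Z$. A node $W\ne X,Y$ is a *switch* for this statement if removing $W$ from $\mathbf Z$, or adding it when it is absent, destroys the independence.

In any fitting order, switches obey two rules [1, 2], with precursors in [16]:

- **(R1)** a switch $W\in\mathbf Z$ precedes some other member of $\{X,Y\}\cup\mathbf Z$;
- **(R2)** a switch $W\notin\mathbf Z$ precedes no member of $\{X,Y\}\cup\mathbf Z$.

If all members of $\mathbf Z$ are switches, then (R1) and acyclicity give $\mathbf Z\subseteq\mathrm{An}(X,Y)$, and (R2) then shows that no proper subset separates. So this condition is equivalent to the *minimal conditional independence* $[X\perp Y\mid\mathbf Z]$ of [1].

## 3 Modeling a population of experiments

As in [1], an experiment is a fixed causal DAG, the *system*, placed in a *context* of independent hidden nodes with arrows into it. All experiments then share their causal relations. We use only this invariance, together with faithfulness and Gaussianity. Let $I(\Sigma)$ be the set of statements that hold in $\mathcal N(0,\Sigma)$.

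**Definition 2.** A *population* is a probability measure $\mu$ on positive definite matrices such that one order fits $I(\Sigma)$ for almost every $\Sigma$, and $1/\det\Sigma_{\mathbf Z}$ has finite moments of all orders for every $\mathbf Z\subseteq\mathbf V$. A model or event *occurs* if it has positive probability. The set of orders that fit all occurring models is $\Theta(\mu)$.

The moment condition holds whenever the eigenvalues are bounded away from zero. With unlimited samples we would know $\mu$, and $\Theta(\mu)$ is the set of orders that would remain possible. A (non)causal relation is *entailed* if it holds in all of them. This includes every relation that MCI derives from the occurring models.

Each experiment draws its own $\Sigma$ from $\mu$ and reports $N$ independent samples from $\mathcal N(0,\Sigma)$. Let $P_N(\mu)$ be the law of this report. A feature of $\mu$ is *identified from $N$ samples* if it agrees for any two populations with the same $P_N$. Unknown means that vary between experiments can be removed by taking contrasts, at the cost of one more sample.

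As an example, take the system $X\to Z\leftarrow W$, $Z\to Y$. Some experiments confound $Z$ with $Y$, which leaves only $X\perp W$, with switch $Z$. Others confound $X$ with $W$, which leaves $[X\perp Y\mid Z]$. The rest confound everything. No independence is common to all experiments, and no single model entails a causal relation. Together they entail $Z\Rightarrow Y$.

## 4 Causal relations from two samples

Within one experiment, the sample partial correlation is not even defined unless $N>|\mathbf Z|$. Across experiments this barrier disappears.

**Theorem 1.** For all $X,Y,W$ and $\mathbf Z$, it is identified from two samples whether each of the following occurs:

1. $X\perp Y\mid\mathbf Z$;
2. $X\perp Y\mid\mathbf Z$ with switch $W$;
3. $[X\perp Y\mid\mathbf Z]$.

Hence two samples give every conclusion that follows from the occurring models by (R1), (R2), transitivity and acyclicity. Items 2 and 3 ask whether several (in)dependencies hold in the *same* experiment. They rest on the following fact: where one entry of a random matrix vanishes, two samples reveal two entire rows.

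**Lemma 1.** Let $\nu$ be a finite measure on positive definite matrices $M$. The function
$$L(u,v)=\int e^{-(u^\top Mu+v^\top Mv)/2}\,d\nu$$
determines the joint distribution of rows $X$ and $Y$ of $M$ under the restriction of $\nu$ to $\{M_{XY}=0\}$.

One sample per experiment is the same as pooling the data without labels, and then all causal information can be lost.

**Theorem 2.** For every system and every finite list of contexts there are two populations with the same $P_1$. In the first, exactly the models of the listed contexts occur. In the second, no independence occurs, so every order is possible.

Theorem 1 has no analogue for binary variables, whatever the value of $N$. There $P_N$ records only the moments up to degree $N$ of a measure on a simplex. Let $\mu_0$ be any such measure and $\upsilon$ the uniform one. Choose a polynomial $g$ such that $g\upsilon$ has the same moments as $\mu_0$ up to degree $N$. For small $t>0$, the measures $(1-t)\upsilon+t\mu_0$ and $(1-t+tg)\upsilon$ are probability measures with the same $P_N$. The second has a density, so no independence occurs in it.

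## 5 All causal relations from eight samples

One could try to recover the occurring models first and then combine them. No constant number of samples allows this.

**Lemma 2.** Whether a given assignment of truth values to $r$ statements occurs is identified from $2r$ samples, and in general not from $2r-1$. In particular, for even $n$, the set of occurring models is not identified from $n-1$ samples.

Fortunately, a wrong order can always be refuted by a small part of one model.

**Lemma 3.** Let $I$ be a model and $\prec$ an order. Suppose that for any four statements, some model fitted by $\prec$ agrees with $I$ on those four. Then $\prec$ fits $I$.

Together these give the main result. A $2+2$ in an order consists of four nodes whose only comparabilities are $Q\prec Y$ and $W\prec X$.

**Theorem 3.**

1. For every $n$, the set $\Theta(\mu)$ is identified from eight samples.
2. For an order without a $2+2$, membership of $\Theta(\mu)$ is identified from two samples.
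3. There are two populations on four variables with the same $P_3$, each from one system in different contexts, such that $W\Rightarrow Y$ is entailed in the first and false in the second.

In other words, beyond eight samples a larger experiment can reveal more about the contexts, but it cannot identify another causal relation.

## 6 The pair algorithm

Switches can be found by averaging a single statistic over the experiments. Combine the two samples $v',v''$ of an experiment into the complex vector $(v'+iv'')/\sqrt2$, with components $x,y,w,z$ for $X,Y,W,\mathbf Z$. For a polynomial $F(s)=\sum f_js^j$, put $F^*(s)=\sum f_js^j/j!$. For $h>0$ define
$$\tau=h^{-|\mathbf Z|}e^{-\|z\|^2/h}\,F^*(x\bar y)\,\ell(w),\qquad 
\ell(w)=\begin{cases}|w|^4&W\notin\mathbf Z,\\ (|w|^4-4h|w|^2+2h^2)/h^4&W\in\mathbf Z.\end{cases}$$

To describe its mean, let $\mathbf R=\mathbf V\setminus\mathbf Z$ and let $S$ be the classical *sweep* of $\Sigma$ on $\mathbf Z$. This is the symmetric matrix with blocks
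$$S_{\mathbf{ZZ}}=-\Sigma_{\mathbf Z}^{-1},\qquad S_{\mathbf{RZ}}=\Sigma_{\mathbf{RZ}}\Sigma_{\mathbf Z}^{-1},\qquad S_{\mathbf{RR}}=\Sigma_{\mathbf R}-\Sigma_{\mathbf{RZ}}\Sigma_{\mathbf Z}^{-1}\Sigma_{\mathbf{ZR}}.$$
Write $s=S_{XY}$ and $g=S_{XW}S_{YW}$. Then $s$ is the partial covariance of $X,Y$ given $\mathbf Z$. Adding or removing $W$ changes it to $s-g/S_{WW}$. So $W$ is a switch iff $s=0$ and $g\neq0$.

**Lemma 4.** With $S$ computed after adding $h$ to the variances of $\mathbf Z$,
$$E[\tau\mid\Sigma]=\frac{F''(s)\,g^2+4F'(s)\,g\,S_{WW}+2F(s)\,S_{WW}^2}{\det(\Sigma_{\mathbf Z}+h\,\mathrm{Id})}.$$

We want the numerator to equal $g^2$ at $s=0$ and to be negligible for $|s|\ge\delta$. With $T_D$ the Chebyshev polynomial of degree $D$, take
$$F(s)=\frac{s^2}{2}\;T_D\!\Big(\frac{1+\delta^2-2s^2}{1-\delta^2}\Big)\Big/\,T_D\!\Big(\frac{1+\delta^2}{1-\delta^2}\Big).$$

> **Input:** two samples from each of $m$ experiments; parameters $k,\delta,D,h,\gamma$
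> **Output:** (non)causal relations
> 1. Split the experiments into batches of equal size.
> 2. For all $X,Y,W,\mathbf Z$ with $|\mathbf Z|\le k$, average $\mathrm{Re}\,\tau$ over each batch.
> 3. Record a switch when the median of these averages exceeds $\gamma/2$.
> 4. Apply (R1), (R2), transitivity and acyclicity to the recorded switches.

**Algorithm 1:** The pair algorithm

The algorithm never decides in which experiments an independence holds.

## 7 The number of experiments

Fix $\lambda,\delta,\varepsilon,\eta\in(0,\frac12]$. Call a population *$\delta$-separated* if, almost surely, its eigenvalues lie in $[\lambda,1]$ and each partial covariance given at most $k+1$ variables is either zero or at least $\delta$ in absolute value.

**Theorem 4.** There is a constant $C=C(k,\lambda)$ with the following property. Suppose the population is $\delta$-separated and
$$m\ge(\varepsilon\delta)^{-C/\delta}\log(n/\eta).$$
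Then, with suitable parameters and with probability at least $1-\eta$, Algorithm 1 records every switch with $|\mathbf Z|\le k$ that has probability at least $\varepsilon$, and none that has probability zero. All its conclusions are then valid.

The cost in $n$ is logarithmic. The cost in $\delta$ is high, but every method for small experiments must pay nearly as much.

**Theorem 5.** There is a constant $c>0$ such that, for all small $\delta$, there are two $\delta$-separated populations on four variables with the following properties. In the first, at least half of the experiments have a model that by itself entails $Z\Rightarrow Y$. The second comes from a system without causal relations. If $N\le c/\delta$, then distinguishing them with error probabilities at most $1/3$ takes at least $e^{c/\delta}$ experiments.

## 8 Conclusion

We have shown that causal discovery from different Gaussian experiments needs no large experiment. The exact threshold for the rules of [1] is two samples. The threshold for all entailed relations is a constant between four and eight, and we have not determined its value. Entailment here uses the invariance of causal relations. Further conclusions that would also use the invariance of direct links are not covered. Theorems 4 and 5 leave a factor $\log(1/\delta)$ in the exponent, and show that very small experiments can be practical only when dependencies are strong.

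## Appendix - proofs

**The basic transform.** Take one sample, keep the variables in disjoint sets $\mathbf Z$ and $\mathbf R$, and Fourier transform their density in the $\mathbf R$ coordinates. The Gaussian conditioning formula gives
$$f(z,\xi)=(2\pi)^{-|\mathbf Z|/2}(\det\Sigma_{\mathbf Z})^{-1/2}e^{-\omega^\top S\omega/2},\qquad\omega=(-iz,\xi),\tag{1}$$
with $S$ restricted to $\mathbf Z\cup\mathbf R$. Note that $|f|\le(\det\Sigma_{\mathbf Z})^{-1/2}$. Each of the $N$ samples may use its own sets. The function $\int\prod_jf_j\,d\mu$ is a partial Fourier transform of a marginal density of $P_N$, and it is continuous by dominated convergence. So $P_N$ determines it at every point. Conversely, it determines $P_N$ if no variables are dropped.

**Lemma 1**

Let $U$ be the matrix with columns $u,v$. Every positive definite $2\times2$ matrix has the form $\xi\xi^\top+\zeta\zeta^\top$. So the values $L(U\xi,U\zeta)$ give the Laplace transform of $U^\top MU$ on an open cone. This determines the distribution of $u^\top Mv$.

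For real vectors $a,b$ and $t>0$, take $u=e_X+b/t$ and $v=te_Y+a$. Then
$$u^\top Mv=tM_{XY}+a^\top Me_X+b^\top Me_Y+a^\top Mb/t.$$
As $t_0\to\infty$, the average of $e^{iu^\top Mv}$ over $t\in[t_0,2t_0]$ converges boundedly to
$$\mathbf 1\{M_{XY}=0\}\,e^{i(a^\top Me_X+b^\top Me_Y)}.$$
This is Wiener's averaging argument for atoms. Integrating against $\nu$ gives the characteristic function of the two rows on $\{M_{XY}=0\}$. $\square$

**Theorem 1**

Put $z=0$ in (1) for both samples, with $\mathbf R=\mathbf V\setminus\mathbf Z$. This gives the function $L$ for $M=S_{\mathbf{RR}}$ under the measure $\mu/\det\Sigma_{\mathbf Z}$. That measure is finite and has the same null sets as $\mu$. Lemma 1 therefore decides whether $S_{XY}=0$ occurs, and whether it occurs together with $S_{XW}S_{YW}\ne0$. This proves item 1, and item 2 for $W\notin\mathbf Z$.

Next use (1) with $\mathbf T=\{X,Y\}\cup\mathbf Z$ in place of $\mathbf Z$ and with $\mathbf R$ empty. This gives $L$ for $K=\Sigma_{\mathbf T}^{-1}$ under $\mu/\det\Sigma_{\mathbf T}$. The statement holds iff $K_{XY}=0$. Dropping $W\in\mathbf Z$ changes $K_{XY}$ to $K_{XY}-K_{XW}K_{YW}/K_{WW}$. So on $\{K_{XY}=0\}$, rows $X$ and $Y$ determine all switches in $\mathbf Z$ simultaneously. Lemma 1 gives the remaining claims. $\square$

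**Theorem 2**

For each context choose a faithful linear Gaussian model, with observed covariance $\Sigma$. Let $A$ be the matrix of effects on $\mathbf V$ of the noise terms of the observed variables. It is unit triangular in a causal order, hence invertible. Let $B$ be uniform on the symmetric matrices with eigenvalues in $(0,1)$, and compare
$$\Sigma+B_{11}AA^\top\qquad\text{with}\qquad\Sigma+ABA^\top.$$

The first matrix only raises noise variances. It remains faithful for all but finitely many values of $B_{11}$, since its minors are polynomials in $B_{11}$. The second has a density, so it almost surely has no independencies.

By rotation invariance, $u^\top Bu$ has the law of $\|u\|^2B_{11}$. Hence a single sample has the same characteristic function in both cases. Now mix over the listed contexts. Every order fits the empty model, by adding one hidden cause of all variables. $\square$

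**Lemma 2**

*Sufficiency.* Use samples $2j-1$ and $2j$ for the statement $X_j\perp Y_j\mid\mathbf Z_j$, with $\mathbf R=\{X_j,Y_j\}$ and $z=0$ in (1). We obtain the joint Laplace transform of the $r$ conditional $2\times2$ covariance matrices on an open cone, under the finite measure $\mu/\prod_j\det\Sigma_{\mathbf Z_j}$. This determines which zero patterns occur.

*Necessity.* Divide $n=2r$ variables into $r$ blocks of two, and let $N=2r-1$. For later use we let $\mathbf Z$ be either empty or the first block. The sweep is a diffeomorphism onto the symmetric matrices with $S_{\mathbf{ZZ}}$ negative definite and $S_{\mathbf{RR}}$ positive definite, so we use $S$ as coordinates.

Let $a_j,b_j$ be the diagonal entries of block $j$ and $c_j$ its off-diagonal entry, with signs reversed for the block $\mathbf Z$. Put
$$q=\big(1-4|c|-(a-3)^2-(b-3)^2\big)_+,\qquad\varphi(a,b,c)=q^3.$$
The first derivatives of $\varphi$ are bounded functions. Differentiating in the sense of distributions gives
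$$(\partial_a\partial_b-\tfrac14\partial_c^2)\varphi=\sigma-\rho,\qquad\sigma=6q^2\,\delta_0(c),\qquad\rho=24q\,[1-(a-3)(b-3)],$$
where $\delta_0$ is the Dirac mass. Both $\sigma$ and $\rho$ are nonzero positive measures, since $|(a-3)(b-3)|\le\frac12$ on the support.

Let $\psi\ge0$ be a smooth bump function of the entries outside the blocks. Take its support close enough to zero that $\Phi=\psi\prod_j\varphi(a_j,b_j,c_j)$ is supported inside the coordinate domain. Let $\partial$ be the symmetric matrix with entries $\partial/\partial S_{ii}$ on the diagonal and $\frac12\partial/\partial S_{ij}$ off it. Apply the Cayley operator: $\nu=\det(\partial)\Phi$.

In the determinant, the permutations that preserve every block contribute
$$\psi\cdot\bigotimes_j(\sigma_j-\rho_j).\tag{2}$$
Group the other permutations by the blocks they preserve. Each preserved block gives a factor $\sigma_j-\rho_j$. At least two blocks are not preserved, and in those $\varphi$ is differentiated at most once. Hence $\nu$ is a finite signed measure. It is a sum of measures with densities on sets $\{c_j=0:j\in J\}$, and it agrees with (2) wherever at least $r-1$ of the $c_j$ vanish.

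For complex vectors $\omega_1,\dots,\omega_N$, the matrix $G=\sum_j\omega_j\omega_j^\top$ is singular. Thus
$$\det(\partial)\,e^{-\mathrm{tr}(SG)/2}=\det(-G/2)\,e^{-\mathrm{tr}(SG)/2}=0,$$
and integration by parts gives $\int e^{-\mathrm{tr}(SG)/2}d\nu=0$. By (1), the positive and negative parts of $(\det\Sigma_{\mathbf Z})^{N/2}\nu$ produce the same mixture of $N$-sample densities. In particular they have equal mass. Normalize them to probability measures $\mu^+$ and $\mu^-$.

For empty $\mathbf Z$, (F4) shows that under both measures almost every matrix is faithful to a bidirected graph. So both are populations, fitted by the empty order. By (2), the event that all $r$ pairs are independent occurs in $\mu^+$ and not in $\mu^-$. $\square$

**Lemma 3**

We use induction on $n$, the case $n=1$ being trivial. By (F1) and (F2), every model fitted by $\prec$ has two properties:

- (a) if some set separates $X$ and $Y$, then so does $\mathrm{An}(X,Y)\setminus\{X,Y\}$;
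- (b) no set separates a covering pair of $\prec$.

A violation involves at most two statements, so $I$ has both properties. By (b), the ancestral graph $\mathcal M=\mathcal M(I,\prec)$ has ancestor relation $\prec$. If $\mathcal M$ is maximal, then (a) and (F2) show that $I$ contains its model. Now $I$ is the model of a MAG with the same adjacencies, so (F3) gives equality, and $\prec$ fits $I$.

It remains to prove maximality. Suppose $X,U_1,\dots,U_l,Y$ is an inducing path between nonadjacent nodes, and let $\mathbf U$ be its set of inner nodes. The arrowheads give $U_1\not\prec X$ and $U_l\not\prec Y$, so $U_1\prec Y$ and $U_l\prec X$. Hence $X$ and $Y$ are incomparable, and neither precedes a node of $\mathbf U\subseteq\mathrm{An}(X,Y)$. The whole path is therefore bidirected.

Choose maximal elements $Q\succeq U_1$ and $W\succeq U_l$ of $\mathbf U$. Then $Q\not\prec X$ and $W\not\prec Y$, so $Q\prec Y$ and $W\prec X$. These four nodes form a $2+2$. Consider the following three pairs and sets:

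| pair $A,B$ | set $\mathbf T$ |
|---|---|
| $X,Q$ | $\mathrm{An}(\mathbf U\cup\{X\})$ |
| $Q,W$ | $\mathrm{An}(\mathbf U)$ |
| $W,Y$ | $\mathrm{An}(\mathbf U\cup\{Y\})$ |

In each row, $\mathbf T$ is a proper ancestral subset of $\mathbf V$ in which $A$ and $B$ are maximal. The hypothesis passes to subsets, so by induction $\prec$ fits the restriction of $I$ to $\mathbf T$. The corresponding MAG contains the bidirected subpath from $A$ to $B$. Hence $A\perp B\mid\mathbf T\setminus\{A,B\}$ fails in $I$.

By hypothesis, there is a model $I'$ fitted by $\prec$ in which these three statements fail while $X$ and $Y$ are separated. For each row, take a path in $\mathcal M(I',\prec)$ that connects $A$ and $B$ given $\mathbf T\setminus\{A,B\}$. It lies in $\mathbf T$, because $\mathbf T$ is ancestral. So its inner nodes are conditioned on and must be colliders. No edge on it points out of the maximal nodes $A$ or $B$, so it is bidirected.

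The union of the three paths contains a bidirected path from $X$ to $Y$ inside $\mathrm{An}(X,Y)$. This is an inducing path between nonadjacent nodes of a MAG, contradicting (F2). $\square$

**Theorem 3**

(1) Let $P_8(\mu)=P_8(\mu')$, let $\prec$ be in $\Theta(\mu')$, and let $I$ occur in $\mu$. By Lemma 2, the truth values that $I$ gives to any four statements also occur in $\mu'$, hence in a model fitted by $\prec$. By Lemma 3, $\prec$ fits $I$. So $\Theta(\mu')\subseteq\Theta(\mu)$, and equality follows by symmetry.

(2) Keep this notation, but assume only $P_2(\mu)=P_2(\mu')$. Without a $2+2$, the proof of Lemma 3 needs only (a) and (b). Theorem 1 gives (b), and shows that the switches of $I$ obey (R1) and (R2) for $\prec$. To obtain (a), start from any separating set. Repeatedly remove a maximal member outside $\mathrm{An}(X,Y)$, and then add the missing ancestors one at a time. By (R1) and (R2), no step involves a switch.

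(3) Take $\mu^\pm$ from Lemma 2 with $r=2$ and blocks $\mathbf Z=\{Q,W\}$ and $\{X,Y\}$. Then $c_1=0$ means $Q\perp W$, and $c_2=0$ means $X\perp Y\mid Q,W$. By (2), each statement occurs alone in $\mu^-$, and they never hold together. In $\mu^+$ they occur only together.

Let $\mathcal G'$ be the system $Q\to Y$, $W\to X$, and let $\mathcal G$ have the additional edge $W\to Y$. The relevant models arise as follows, where each listed set receives one context node. The last row is the model $I_0$ of $\mathcal G$ itself.

| model | context for $\mathcal G$ | context for $\mathcal G'$ |
|---|---|---|
| no independence | $QWXY$ | $QWXY$ |
| only $Q\perp W$ | $QXY,\ WXY$ | not needed |
| only $X\perp Y\mid Q,W$ | $QWX$ | not needed |
| both statements | not needed | $QX,\ WY$ |
| $I_0$ | empty | $WY$ |

Choose $\Sigma_0$ with model $I_0$. Form $\mu$ and $\mu'$ by mixing $\mu^-$ and $\mu^+$, respectively, with the point mass at $\Sigma_0$ in equal parts. By (F4) and the table, these are populations for $\mathcal G$ and $\mathcal G'$. They have the same $P_3$, and $W\not\Rightarrow Y$ in $\mathcal G'$.

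Let $\prec$ be in $\Theta(\mu)$. In $I_0$ the node $Q$ is independent of $X$ and of $W$, so it is incomparable to both. In the third model the independence is minimal, so $Q\prec Y$, and $W$ precedes $X$ or $Y$. Also $Y\not\prec W$, since $Q\not\prec W$. If $W\not\prec Y$, the MAG of the third model would contain the inducing path $X\leftrightarrow Q\leftrightarrow W\leftrightarrow Y$, the standard example of non-maximality [11]. Hence $W\prec Y$. $\square$

**Lemma 4**

Weighting both samples by $h^{-|\mathbf Z|}e^{-\|z\|^2/h}$ gives total mass $1/\det(\Sigma_{\mathbf Z}+h\,\mathrm{Id})$. After normalization the samples are again independent Gaussians, with covariance
$$\Gamma=\Sigma-\Sigma_{\cdot\mathbf Z}(\Sigma_{\mathbf Z}+h\,\mathrm{Id})^{-1}\Sigma_{\mathbf Z\cdot}.$$
Moments of the complex vector are sums over matchings of unconjugated with conjugated factors [17]. Put $s=\Gamma_{XY}$, $p=\Gamma_{XW}\Gamma_{YW}$ and $d=\Gamma_{WW}$. Counting matchings for each monomial of $F^*=F^*(x\bar y)$ gives
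$$EF^*=F(s),\qquad E[F^*|w|^2]=F'(s)p+F(s)d,$$
$$E[F^*|w|^4]=F''(s)p^2+4F'(s)pd+2F(s)d^2.$$
On $\mathbf R$ we have $\Gamma=S$, which settles the case $W\notin\mathbf Z$.

For $W\in\mathbf Z$ we have $\Gamma_{XW}=hS_{XW}$, $\Gamma_{YW}=hS_{YW}$ and $\Gamma_{WW}=h+h^2S_{WW}$. Combining the three identities with the coefficients of $\ell$ replaces $p$ by $p/h^2=g$ and $d$ by $(d-h)/h^2=S_{WW}$. $\square$

**Theorem 4**

Constants below depend only on $k$ and $\lambda$. Put $\gamma=\varepsilon\lambda^2\delta^2$. We have $F(0)=F'(0)=0$, $F''(0)=1$, and $|F|\le1$ on $[-1,1]$. The last bound implies that the coefficients of $F$ are at most $C^D$ in absolute value.

The denominator of $F$ is at least $\frac12\big(\frac{1+\delta}{1-\delta}\big)^D\ge\frac12e^{2\delta D}$. So $|F|\le e^{-2\delta D}$ for $\delta\le|s|\le1$. Markov's inequality for polynomials bounds $|F'|$ and $|F''|$ there by $CD^4e^{-2\delta D}$.

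Consider the expression in Lemma 4 at $h=0$. The entries of $S$ are bounded, $|s|\le1$, $|S_{WW}|\ge\lambda$, and $\det\Sigma_{\mathbf Z}\in[\lambda^k,1]$. There are three cases.

- If $W$ is a switch, then $|g/S_{WW}|\ge\delta$, so the expression is at least $\lambda^2\delta^2$.
- If $s=0$ and $W$ is not a switch, it is zero.
- If $s\ne0$, its absolute value is at most $CD^4e^{-2\delta D}$. This is at most $\gamma/8$ for $D=\lceil C_1\delta^{-1}\log(1/(\varepsilon\delta))\rceil$ with $C_1$ large.

Passing to $0<h\le1$ changes the expression by at most $C^Dh$. This is at most $\gamma/8$ for $h=C_2^{-D}$ with $C_2$ large. Thus $E\tau\le\gamma/4$ if the switch does not occur, and $E\tau\ge3\gamma/4$ if it has probability at least $\varepsilon$.

Since $E|x\bar y|^{4j}\le(4j)!$, the $L^4$ norm of $(x\bar y)^j/j!$ is at most $4^j$. Hölder's inequality then gives $E|\tau|^2\le C_3^D$. By Chebyshev's inequality, the average over a batch of at least $64C_3^D/\gamma^2$ experiments deviates from its mean by less than $\gamma/4$ with probability at least $3/4$. With $C\log(n/\eta)$ batches, Hoeffding's inequality makes all $O(n^{k+3})$ medians this accurate with probability at least $1-\eta$. The total number of experiments has the stated form. $\square$

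**Theorem 5**

We use the standard method of matching moments [18]. Let $\Sigma_0$ be faithful to $X\to Z\leftarrow W$, $Z\to Y$, with eigenvalues in $(\frac12,1)$. Its model entails $Z\Rightarrow Y$ by (R1) and (R2).

Every partial covariance has nonzero gradient, so there is a symmetric direction $H$ along which all of them have nonzero derivative at $\Sigma_0$. Put $\Sigma_\theta=\Sigma_0+\theta H$. Scale $H$ so that, for some $c_0>0$:

- for real $|\theta|\le1$, the eigenvalues lie in $[\frac12,1]$;
- for real $|\theta|\le1$, the partial covariances that vanish at $\Sigma_0$ have absolute value at least $c_0|\theta|$, and the others at least $c_0$;
- for complex $|\theta|\le3$, the Gaussian density formula is analytic in $\theta$ and has $L^1$ norm at most $2$.

By Cauchy's estimate, the $j$-th Taylor coefficient of the $N$-sample density has $L^1$ norm at most $2^N3^{-j}$.

Let $M=\lfloor c_0/\delta\rfloor$. The Fejér kernel $\kappa(u)=\sin^2(Mu/2)/(M\sin^2(u/2))$ has degree $M-1$, mean $1$, and $\kappa(0)=M$. Define two laws of $\theta=\sin u$ by giving weight $\kappa(u)/(2M)$ to the points $u=\pi j/M$, or to the points $u=\pi(j+\frac12)/M$, for $0\le j<2M$. Both grids integrate trigonometric polynomials of degree below $2M$ exactly. So both laws are probability measures, and their first $M$ moments agree.

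The first law has mass at least $\frac12$ at zero, and the second has none. All nonzero values satisfy $|\theta|\ge\sin(\pi/(2M))\ge1/M$, so both populations are $\delta$-separated. For $\theta\ne0$ there are no independencies, which any system can produce in a fully confounding context.

For $N\le M$, the two laws $P_N$ are at $L^1$ distance at most
$$2\cdot2^N\sum_{j>M}3^{-j}\le(2/3)^M.$$
The distance for $m$ experiments is at most $m$ times this, and the required test needs distance at least $2/3$. Hence $m\ge(3/2)^{M-1}$. $\square$

## References

[1] T. Claassen and T. Heskes, "Causal discovery in multiple models from different experiments," in *NIPS*, 2010.

[2] T. Claassen and T. Heskes, "A logical characterization of constraint-based causal discovery," in *UAI*, 2011.

[3] S. Magliacane, T. Claassen, and J. Mooij, "Ancestral causal inference," in *NIPS*, 2016.

[4] S. Triantafillou and I. Tsamardinos, "Constraint-based causal discovery from multiple interventions over overlapping variable sets," *JMLR*, vol. 16, 2015.

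[5] J. Mooij, S. Magliacane, and T. Claassen, "Joint causal inference from multiple contexts," *JMLR*, vol. 21, 2020.

[6] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár, "Causal de Finetti: On the identification of invariant causal structure in exchangeable data," in *NeurIPS*, 2023.

[7] R. Karlsson and J. Krijthe, "Detecting hidden confounding in observational data using multiple environments," in *NeurIPS*, 2023.

[8] F. Schur, N. Pfister, P. Ding, S. Mukherjee, and J. Peters, "Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible?" arXiv:2601.15254, 2026.

[9] R. Vandermeulen and C. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Stat.*, vol. 47, 2019.

[10] B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman, "Causal discovery in mixtures of populations," arXiv:2311.07454, 2023.

[11] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Stat.*, vol. 30, 2002.

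[12] K. Sadeghi and S. Lauritzen, "Markov properties for mixed graphs," *Bernoulli*, vol. 20, 2014.

[13] P. Spirtes and T. Richardson, "A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias," in *AISTATS*, 1997.

[14] R. Ali, T. Richardson, and P. Spirtes, "Markov equivalence for ancestral graphs," *Ann. Stat.*, vol. 37, 2009.

[15] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*. MIT Press, 2nd ed., 2000.

[16] P. Spirtes, C. Meek, and T. Richardson, "An algorithm for causal inference in the presence of latent variables and selection bias," in *Computation, Causation, and Discovery*, 1999.

[17] I. Reed, "On a moment theorem for complex Gaussian processes," *IRE Trans. Information Theory*, vol. 8, 1962.

[18] Y. Wu and P. Yang, "Polynomial methods in statistical inference: Theory and practice," *Foundations and Trends in Communications and Information Theory*, vol. 17, 2020.
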